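# Optimal rates under the Tsybakov noise condition from two independent runs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the minimax rates of Ramdas and Singh for stochastic optimization of convex functions that grow at least like $\|x-x^*\|^\kappa$, where $\kappa>1$. For $\kappa\ge2$, restarted gradient descent has a well-known easy analysis in expectation. For $\kappa<2$ that analysis fails, and earlier proofs use shrinking domains and concentration inequalities, at the price of logarithmic factors. We repair the easy analysis by one change: run the previous stage twice, and let the distance between the two answers enter the next step size. A single induction then covers every $\kappa>1$, assumes only bounded variance, and loses no logarithm. All the lower bounds follow from one pair of functions.

## 1 Introduction and problem setup

Let $S\subset\mathbb R^d$ be a compact convex set of diameter at most $1$, and let $\|\cdot\|$ be the Euclidean norm. Fix $\kappa>1$ and $\lambda>0$. The class $\mathcal F^\kappa$ consists of the convex $1$-Lipschitz functions on $S$ whose minimizer $x^*$ and minimum $f^*$ satisfy

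$$f(x)-f^*\ \ge\ \frac\lambda2\|x-x^*\|^\kappa\qquad\text{for all }x\in S.\tag{1}$$

This is the analogue in optimization of Tsybakov's noise condition. By Jensen's inequality, every random point $x\in S$ then satisfies

$$\mathbb E f(x)-f^*\ \ge\ \frac\lambda2\big(\mathbb E\|x-x^*\|\big)^\kappa.\tag{2}$$

A *first-order oracle* answers a query $x\in S$, using fresh randomness, with unbiased estimates $\hat f$ of $f(x)$ and $\hat g$ of a subgradient $g\in\partial f(x)$ with $\|g\|\le1$. The variances $\mathbb E(\hat f-f(x))^2$ and $\mathbb E\|\hat g-g\|^2$ are at most $1$, so

$$\mathbb E\|\hat g\|^2\le G^2,\qquad G=\sqrt2.$$

(If unit variance is meant per coordinate, take $G=\sqrt{d+1}$.) A *zeroth-order oracle* returns $\hat f$ alone.

A method $M$ makes at most $T$ adaptive queries to an oracle $O$ and outputs $\hat x_T\in S$. The minimax function-error and point-error are

$$\epsilon_T^*=\sup_{O,S}\,\inf_M\sup_{f\in\mathcal F^\kappa}\mathbb E\,[f(\hat x_T)-f^*],\qquad \rho_T^*=\sup_{O,S}\,\inf_M\sup_{f\in\mathcal F^\kappa}\mathbb E\,\|\hat x_T-x^*\|.$$

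As in Ramdas and Singh (2013), the method knows $\kappa$ and $\lambda$, and implied constants may depend on $\kappa,\lambda,d$. Their main theorem is the following.

**Theorem 1.** *Let $\kappa>1$ and $\lambda>0$. For first-order oracles,*
$$\epsilon_T^*=\Theta\big(T^{-\frac{\kappa}{2\kappa-2}}\big),\qquad \rho_T^*=\Theta\big(T^{-\frac1{2\kappa-2}}\big).$$
*For zeroth-order oracles, $\epsilon_T^*=\Omega(T^{-1/2})$ and $\rho_T^*=\Omega(T^{-\frac1{2\kappa}})$.*

The difficult part is the upper bound for $1<\kappa<2$. The simplest earlier argument we know is an induction on the expected error of restarted gradient descent. Hazan and Kale (2011) give it for strongly convex functions, and Juditsky and Nesterov (2014, Section 5.1) give it for uniformly convex ones. It is our starting point, but it requires $\kappa\ge2$. The same restriction appears in the recent restart analysis of Elhishi, Roux and d'Aspremont (2026).

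To reach $\kappa<2$, Ramdas and Singh confine each epoch to a shrinking ball, apply a martingale tail bound, and divide a failure probability among the epochs. Their proof assumes bounded stochastic gradients and gives a high-probability bound with $\log\log T$ factors. Xu, Lin and Yang (2016) and Asi, Levy and Duchi (2021) also cover this range by localization and high-probability estimates, again with bounded gradients and logarithmic losses. We need none of these devices, and we obtain Theorem 1 exactly as stated.

Our step size has relatives in other settings. Nemirovski and Yudin (1983) use distances between independent estimates to boost confidence. Vukovic and Jakovetic (2026) use the medoid of three or more samples to get a second moment from a first. Sordello et al. (2019) and Li and Xie (2024) compare two gradient runs to decide when to lower the step size, and Ivgi, Hinder and Carmon (2023) scale it by the distance travelled in one run. We are not aware of an earlier use of Lemma 1 below or of the recursion built on it.

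### 1.1 Summary of contributions

- We show that two independent estimates of $x^*$ determine a good step size when only their *mean* distance to $x^*$ is controlled (Section 2).
- We prove all the lower bounds with one formula for the hard functions, valid for every $\kappa,\lambda,d$ (Section 3). The testing argument is standard and follows the plan of Ramdas and Singh.
- We prove the upper bounds by one induction in expectation (Section 4). This is the main simplification, and it invokes no outside theorem.

## 2 From second moments to first moments

Run $n$ steps of stochastic gradient descent from $y$ with step size $R/(G\sqrt n)$. The textbook bound on the expected function-error, proved in Lemma 3, is

$$\frac{G}{2\sqrt n}\left(\frac{\|y-x^*\|^2}{R}+R\right).\tag{3}$$

A restart with deterministic $R$ therefore needs a bound on $\mathbb E\|y-x^*\|^2$. Through (1), the preceding stage supplies a bound on $\mathbb E\|y-x^*\|^\kappa$, which is too weak when $\kappa<2$. With a suitable random $R$, even a first moment is enough.

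**Lemma 1.** *Let $r>0$, and let $y,y'$ be independent random points with $\mathbb E\|y-x^*\|\le r$ and $\mathbb E\|y'-x^*\|\le r$. Then $R=r+\|y-y'\|$ satisfies*
$$\mathbb E\left[\frac{\|y-x^*\|^2}{R}+R\right]\le5r.$$

*Proof.* Put $u=\|y-x^*\|$ and $u'=\|y'-x^*\|$. The triangle inequality gives $u\le u'+R$ and $r\le R\le r+u+u'$. Hence
$$\frac{u^2}{R}+R\ \le\ \frac{uu'}{r}+u+(r+u+u').$$
By independence $\mathbb E[uu']\le r^2$, so each of the five terms has mean at most $r$. ∎

### 2.1 An example in 1-D

Let $x^*=0$ and $1<\kappa<2$, and take $r$ small. Suppose a run fails and returns $y=1$ with probability $r^\kappa$, and otherwise returns $y=0$. Then $\mathbb E|y|^\kappa=r^\kappa$, yet every deterministic $R$ has $\mathbb E[y^2/R+R]\ge2r^{\kappa/2}$, which is much larger than $r$.

With two runs, a single failure shows up as a disagreement, and $R$ becomes large enough to correct it. A double failure goes unnoticed, but it contributes only $r^{2\kappa}/r\le r$ to $\mathbb E[y^2/R]$.

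## 3 Lower bounds using one pair of functions

**Theorem 2.** *For first-order oracles, $\rho_T^*=\Omega(T^{-\frac1{2\kappa-2}})$ and $\epsilon_T^*=\Omega(T^{-\frac\kappa{2\kappa-2}})$.*

We use Le Cam's two-point method with functions that coincide away from their minimizers. Ramdas and Singh adapted this approach from the active learning bounds of Castro and Nowak (2007). We need the chain rule for Kullback–Leibler divergence and two standard facts (see Tsybakov, 2009, Chapter 2). The first is the Gaussian formula
$$\mathrm{KL}\big(\mathcal N(m,\sigma^2I),\mathcal N(m',\sigma^2I)\big)=\frac{\|m-m'\|^2}{2\sigma^2}.$$
The second is Pinsker's inequality: for probability measures $P$ and $Q$,
$$\int\min(dP,dQ)\ \ge\ 1-\sqrt{\mathrm{KL}(P,Q)/2}.$$

### 3.1 Proof of Theorem 2

Let $S$ be the ball about the origin of radius $s=\frac12\min\{1,(\lambda\kappa)^{-1/(\kappa-1)}\}$. The oracle adds $\mathcal N(0,1)$ noise to the function value and independent $\mathcal N(0,I_d/d)$ noise to the subgradient of least norm.

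For $0<a\le s/2$, fix a vector $v$ of length $a$ and define

$$f_\pm=\frac\lambda2\,h_\pm^\kappa,\qquad h_\pm(x)=\max\big\{\|x\mp v\|,\ 2\|x\|-2a\big\}.$$

Write $g_\pm(x)$ for the least-norm subgradient of $f_\pm$ at $x$.

**Lemma 2.** *The functions $f_\pm$ belong to $\mathcal F^\kappa$ and have minimizers $\pm v$. Everywhere on $S$,*
$$|f_+-f_-|\le\frac\lambda2(4a)^\kappa,\qquad\|g_+-g_-\|\le2\lambda\kappa(4a)^{\kappa-1}.$$

*Proof.* Each $h_\pm$ is nonnegative, convex and $2$-Lipschitz. So $f_\pm$ is convex and $\|g_\pm\|\le\lambda\kappa h_\pm^{\kappa-1}$. On $S$ we have $h_\pm\le2s$, which makes $f_\pm$ $1$-Lipschitz. Condition (1) holds because $h_\pm(\pm v)=0$ and $h_\pm(x)\ge\|x\mp v\|$.

If $\|x\|>3a$, then $\|x\mp v\|\le\|x\|+a<2\|x\|-2a$. Thus $f_+=f_-$ near $x$, and both differences vanish. If $\|x\|\le3a$, then $h_\pm(x)\le4a$, and both bounds follow. ∎

Fix a method, and let $P_\pm$ be the joint law of its random seed, queries and answers under $f_\pm$. The seed has the same law in both cases, and each query is determined by the seed and the earlier answers. Only the answers therefore contribute to the chain rule, and Lemma 2 gives

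$$\mathrm{KL}(P_+,P_-)\ \le\ \underbrace{\tfrac18\lambda^2T(4a)^{2\kappa}}_{\text{values}}+\underbrace{2d\kappa^2\lambda^2T(4a)^{2\kappa-2}}_{\text{gradients}}.\tag{4}$$

Suppose this divergence is at most $1/2$. Since $\|\hat x_T-v\|+\|\hat x_T+v\|\ge2a$, Pinsker's inequality yields
$$\mathbb E_+\|\hat x_T-v\|+\mathbb E_-\|\hat x_T+v\|\ \ge\ 2a\int\min(dP_+,dP_-)\ \ge\ a.$$
One of the two expected errors is at least $a/2$. The method was arbitrary, so with (2) we get

$$\rho_T^*\ge\frac a2,\qquad\epsilon_T^*\ge\frac\lambda2\Big(\frac a2\Big)^\kappa.\tag{5}$$

Since $4a\le1$, the right side of (4) is at most $3d\kappa^2\lambda^2T(4a)^{2\kappa-2}$. This equals $1/2$ when
$$4a=(6d\kappa^2\lambda^2T)^{-\frac1{2\kappa-2}}.$$
For large $T$ this choice satisfies $a\le s/2$, and (5) proves Theorem 2. ∎

### 3.2 Derivative-free lower bounds

**Theorem 3.** *For zeroth-order oracles, $\rho_T^*=\Omega(T^{-\frac1{2\kappa}})$ and $\epsilon_T^*=\Omega(T^{-1/2})$.*

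*Proof.* Without gradients, only the first term of (4) remains. It equals $1/2$ when $4a=(\lambda^2T/4)^{-1/(2\kappa)}$. For large $T$ we have $a\le s/2$, and (5) applies. ∎

## 4 Upper bounds using two independent runs

Let $\Pi_S$ be the Euclidean projection onto $S$. Write $\mathrm{SGD}(y,R,n)$ for the average of $x_1,\dots,x_n$, where
$$x_1=y,\qquad x_{t+1}=\Pi_S(x_t-\eta\hat g_t),\qquad\eta=\frac R{G\sqrt n},$$
and $\hat g_t$ is the oracle's gradient estimate at $x_t$. Define the radii
$$r_k=C\cdot3^{-\frac k{2\kappa-2}},\qquad\text{where}\quad C^{\kappa-1}=\frac{5G}\lambda\,3^{\frac\kappa{2\kappa-2}}.$$
Since $r_k^{\kappa-1}=C^{\kappa-1}3^{-k/2}$, they satisfy

$$\lambda r_{k+1}^\kappa=\lambda\,3^{-\frac{\kappa}{2\kappa-2}}\,r_k^\kappa=\frac{5Gr_k}{\sqrt{3^k}}.\tag{6}$$

> **Algorithm TwinGD.**
>
> $\mathrm{TwinGD}(0)$: return any point of $S$.
>
> $\mathrm{TwinGD}(k+1)$:
> 1. Run $\mathrm{TwinGD}(k)$ twice, independently, obtaining $y$ and $y'$.
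> 2. Return $\mathrm{SGD}\big(y,\ r_k+\|y-y'\|,\ 3^k\big)$.

**Theorem 4.** *For every $S$, every first-order oracle, every $f\in\mathcal F^\kappa$ and every $k\ge0$, $\mathrm{TwinGD}(k)$ makes at most $3^k$ queries, and its output $z_k$ satisfies*
$$\mathbb Ef(z_k)-f^*\le\frac\lambda2r_k^\kappa,\qquad\mathbb E\|z_k-x^*\|\le r_k.$$

Given a budget $T\ge1$, take $k=\lfloor\log_3T\rfloor$. Then $T/3<3^k\le T$, so
$$\epsilon_T^*\le\frac\lambda2C^\kappa\Big(\frac3T\Big)^{\frac\kappa{2\kappa-2}},\qquad\rho_T^*\le C\Big(\frac3T\Big)^{\frac1{2\kappa-2}}.$$
Thus Theorems 2, 3 and 4 together give Theorem 1.

### 4.1 Proof of Theorem 4

We first prove the classical bound (3).

**Lemma 3.** *For fixed $y\in S$ and $R>0$, the expected function-error of $\mathrm{SGD}(y,R,n)$ is at most (3).*

*Proof.* Projection does not increase the distance to $x^*$, so

$$2\eta\langle\hat g_t,x_t-x^*\rangle\le\|x_t-x^*\|^2-\|x_{t+1}-x^*\|^2+\eta^2\|\hat g_t\|^2.\tag{7}$$

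By unbiasedness and convexity, $\mathbb E\langle\hat g_t,x_t-x^*\rangle\ge\mathbb Ef(x_t)-f^*$. Take expectations in (7), sum over $t$, and use $n\eta^2G^2=R^2$:
$$2\eta\sum_{t=1}^n\big(\mathbb Ef(x_t)-f^*\big)\le\|y-x^*\|^2+R^2.$$
Divide by $2\eta n=2R\sqrt n/G$ and apply convexity to the average of the iterates. ∎

We now prove Theorem 4 by induction on $k$. The query count follows from $2\cdot3^k+3^k=3^{k+1}$. At each level, the function-error bound implies the point-error bound by (2), so we need only prove the former.

For $k=0$, put $u=\|z_0-x^*\|$. Growth and the Lipschitz condition give $\frac\lambda2u^\kappa\le f(z_0)-f^*\le u$. Hence $u^{\kappa-1}\le2/\lambda\le C^{\kappa-1}$, and so $f(z_0)-f^*\le C\le\frac\lambda2C^\kappa$.

Assume the claim for $k$. The points $y,y'$ then satisfy the hypotheses of Lemma 1 with $r=r_k$. Put $R=r_k+\|y-y'\|$. Applying Lemma 3 conditionally on $(y,y')$, then Lemma 1, and then (6), we obtain

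$$\mathbb Ef(z_{k+1})-f^*\ \le\ \frac G{2\sqrt{3^k}}\ \mathbb E\left[\frac{\|y-x^*\|^2}R+R\right]\ \le\ \frac{5Gr_k}{2\sqrt{3^k}}\ =\ \frac\lambda2r_{k+1}^\kappa.$$

This completes the proof of Theorem 4, and hence of Theorem 1. ∎

## 5 Discussion and future work

The proof shows where the exponent comes from. With $n$ further queries, a mean point-error $r$ becomes a function-error of order $r/\sqrt n$. Condition (1) turns this back into a point-error of order $(r/(\lambda\sqrt n))^{1/\kappa}$. The fixed point is $r\asymp(\lambda^2n)^{-1/(2\kappa-2)}$, which matches the lower bound in both the budget and $\lambda$. Running each stage twice is affordable because stage lengths triple while the number of runs only doubles.

Theorem 1 concerns expected errors. Ramdas and Singh also give a high-probability guarantee under bounded stochastic gradients. The Appendix derives such a guarantee from Theorem 4, without their $\log\log T$ factor.

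Two limitations are shared with their algorithm. TwinGD must be told $\kappa$ and $\lambda$, and its constant contains a factor $\exp(\Theta((\kappa-1)^{-2}))$ as $\kappa\downarrow1$. Methods that adapt to the growth parameters at a logarithmic cost are known (Juditsky and Nesterov, 2014; Asi, Levy and Duchi, 2021). We do not know whether independent runs give an equally short analysis of an adaptive method for all $\kappa>1$ under bounded variance alone.

## Appendix

The following corollary is not used in the proof of Theorem 1. It combines Theorem 4 with the majority rule of Nemirovski and Yudin and one localized epoch in the manner of Hazan and Kale.

**Corollary.** *Suppose $\|\hat g\|\le G$ almost surely, for a known $G\ge1$. Let $0<\delta<1$, $m=\lceil8\log(2/\delta)\rceil$ and $T\ge2m$. With $T$ queries one can achieve, with probability at least $1-\delta$, function-error $O((m/T)^{\frac\kappa{2\kappa-2}})$ and point-error $O((m/T)^{\frac1{2\kappa-2}})$.*

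*Proof.* The proof of Theorem 4 holds for any $G\ge1$ with $\mathbb E\|\hat g\|^2\le G^2$. Put $n=\lfloor T/(2m)\rfloor$ and $r=C(3/n)^{1/(2\kappa-2)}$, and run TwinGD $m$ times with budget $n$. By Markov's inequality, each output lies within $4r$ of $x^*$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them do, except with probability $e^{-m/8}\le\delta/2$.

Choose an output $y$ that has more than half of the outputs within distance $8r$, or any output if there is none. On the good event such a $y$ exists, and the two majorities intersect, so $\|y-x^*\|\le R:=12r$.

Now run $\mathrm{SGD}(y,R,mn)$ on the domain $S\cap\{x:\|x-y\|\le R\}$, and let $g_t$ be the conditional mean of $\hat g_t$. On the good event, summing (7) bounds the function-error by
$$\frac{GR}{\sqrt{mn}}+\frac1{mn}\sum_{t=1}^{mn}\langle g_t-\hat g_t,x_t-x^*\rangle.$$
The summands are martingale differences bounded by $4GR$. By Azuma's inequality, their average exceeds $2GR/\sqrt n$ with probability at most $e^{-m/8}\le\delta/2$. With probability at least $1-\delta$, the function-error is therefore at most $3GR/\sqrt n=O(n^{-\kappa/(2\kappa-2)})$. The point-error bound follows from (1). ∎
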